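# Undecidability of Optimal Remote State Estimation for Random Walks and Self-Propelled Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensing unit observes a self-propelled particle and pays a fixed price for each report to a remote estimator, which is charged its squared error. Park and Martins proposed a procedure for finding person-by-person optimal solutions and suggested that jointly optimal ones are intractable. We show that, over an unbounded horizon, exact joint optimality is beyond the reach of any algorithm. This holds already for a scalar random walk whose i.i.d. steps take finitely many integer values with rational probabilities.

First, it is undecidable whether the classical threshold scheme is jointly optimal for every horizon, even when it is known to be person-by-person optimal. The same holds for a discounted infinite horizon, and the question is coNP-hard for a given finite horizon. Second, there is a single such walk for which jointly optimal discounted solutions exist, but none has a computable estimator. The step laws we construct are neither symmetric nor unimodal. At a suitably small price, undecidability and non-computability extend to turning particles arbitrarily close, in total variation, to the Weibull and wrapped Cauchy model of animal movement.

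## I. Introduction

A self-propelled particle (SPP) has a position $p_k\in\mathbb R^2$ and a heading $\theta_k$. Its state $x_k=(p_k,\theta_k)$ starts at $x_0=0$ and obeys

$$\theta_{k+1}=\theta_k+\phi_k,\qquad p_{k+1}=p_k+v_k(\cos\theta_{k+1},\sin\theta_{k+1}),\tag{1}$$

where the pairs $(v_k,\phi_k)$ are i.i.d.

A *sensing unit* sees the state and either transmits it ($R_k=1$) at price $c>0$ or stays silent ($R_k=0$). Its decision may be randomized and may depend on the whole past. An *estimator* forms $\hat x_k$ as a function of the states received and their arrival times. As in Park and Martins [1], error is measured by the Frobenius distance between poses:

$$d^2(x,\hat x)=|p-\hat p|^2+2|e^{i\theta}-e^{i\hat\theta}|^2 .$$

### A. Outline of Main Results

A *scheme* consists of a transmission policy and an estimation rule. Its cost is

$$\mathcal J=\mathbb E\sum_{k=1}^N\gamma^{k-1}\left[d^2(x_k,\hat x_k)+cR_k\right].\tag{2}$$

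For scalar random walks with symmetric unimodal steps, it is jointly optimal to hold the last received value and transmit when the error crosses a threshold [3], [4]. For other models, one usually alternates best responses and settles for person-by-person optimality [1], [5].

**The goal of this paper** is to determine whether that gap can be closed, either by a test for joint optimality or by a method that constructs an optimum. In general, neither exists.

1. Every deterministic control problem with integer counters, finitely many moves and a polynomial stage cost embeds, at a small discount factor, in remote estimation of a scalar random walk (Theorem III.2).
2. Joint optimality of the threshold scheme, for all finite horizons or for a discounted infinite horizon, is undecidable. This holds with the price and the range of the steps fixed (Theorem III.6).
3. For one fixed walk, the discounted problem has jointly optimal solutions but no computable one (Theorem III.8).
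4. At small prices, undecidability and non-computability occur arbitrarily close to the animal movement model of [1] (Theorem IV.1).

These results concern exact optimality. The cost differences in our instances are very small, and the results do not rule out efficient approximation.

### B. Paper Organization

Section II formulates the problem and reduces it to a two-player optimal stopping problem. Section III presents the embedding and its consequences. Section IV treats turning particles. The longer proofs are in the Appendix.

## II. Problem Formulation

### A. Notation and Terminology

- A *criterion* is a pair $(N,\gamma)$ with either $N<\infty$ and $0<\gamma\le1$, or $N=\infty$ and $0<\gamma<1$. The criterion in [1] has $N<\infty$ and $\gamma=1$. We set $\infty-j=\infty$.
- A real number $t$ is identified with the state having position $(t,0)$ and heading $0$.
- A *scalar walk* is (1) with $\phi_k=0$ and $v_k\sim\mu$, where $\mu$ is a finitely supported law on $\mathbb Z$ with rational probabilities. Thus $x_{k+1}=x_k+v_k$. Speeds can be made positive by adding a constant, which shifts $x_k$ by a known amount.
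- The *silent path* of a scheme is the sequence $m=(m_j)_{j\le N}$, where $m_j$ is its estimate at time $j$ if nothing has yet been transmitted.
- For a real sequence $\xi$, the *path scheme* $\mathcal S(\xi)$ works as follows. At $j$ steps after the last transmission (or time $0$), it predicts the last known state advanced by $\xi_j$ along its heading. If the squared error of this prediction exceeds $c$, the state is transmitted and becomes the estimate. Otherwise the prediction is the estimate.
- The *threshold scheme* is $\mathcal S(0)$. For a zero-mean scalar walk, its estimator is the usual Kalman-like predictor.

### B. Problem Description

**Definition II.1.** A scheme is *jointly optimal* if it minimizes (2) over all schemes.

**Definition II.2.** A scheme is *person-by-person optimal* if (2) cannot be lowered by changing only its transmission policy or only its estimation rule.

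Both (1) and $d$ are invariant under rigid motions of the plane, so each transmission restarts the problem. We use the resulting decomposition from [1] in the following form.

**Problem II.3 (Two-Player Optimal Stopping).** Given numbers $(\lambda_j)_{j\le N}$, choose a deterministic path $m$ and a stopping time $\tau\ge1$ to maximize

$$\Gamma(m,\tau)=\mathbb E\sum_{j=1}^N\gamma^{j-1}\mathbf 1_{\{\tau>j\}}\left[\lambda_j-d^2(x_j,m_j)\right].$$

We write $\Gamma(m)=\sup_\tau\Gamma(m,\tau)$.

The *saving* of a scheme is $c\sum_{k\le N}\gamma^{k-1}-\mathcal J$. Let $W_N$ be its supremum over all schemes, with $W_0=W_{-1}=0$. Put $\omega_N=W_N-\gamma W_{N-1}$.

**Proposition II.4.** Let $\lambda_j=c-\gamma\omega_{N-j}$.

1. We have $\omega_N=\sup_m\Gamma(m)\ge0$. The silent path of every jointly optimal scheme attains this supremum.
2. Suppose that $\xi$ and the first transmission time of $\mathcal S(\xi)$ solve Problem II.3 for every horizon up to $N$. If $N=\infty$, suppose this only for the infinite horizon. Then $\mathcal S(\xi)$ has saving $W_N$.

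The corresponding statements hold when the estimator is fixed to be that of $\mathcal S(\xi)$ and all suprema are over the sensing unit's decisions alone.

The proof is in Appendix A.

### C. Brief Survey of Related Work

Majorization arguments establish joint optimality of threshold schemes under symmetry and unimodality assumptions. They were developed for paging by Hajek, Mitzel and Yang [2], and for remote estimation by Lipsa and Martins [3] and Nayyar et al. [4]. The last work includes integer random walks with finitely supported steps. Molin and Hirche [5] studied alternating best responses and gave numerical examples in which multimodal noise makes the Kalman-like predictor suboptimal.

Park and Martins [1] carried the alternating method to SPP models and inferred intractability informally from non-convexity. We do not impose their Assumption II.4, which requires every non-empty open set to be reachable in one step. No model of the form (1) satisfies it, because one step is confined to a surface in the three-dimensional state space.

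On the complexity side, Papadimitriou and Tsitsiklis [6] proved that a discrete Witsenhausen problem is NP-complete. Talli et al. [7] discuss hardness for remote control of finite-state processes. Madani, Hanks and Condon [8] proved undecidability for unobservable Markov decision processes, including discounted ones.

We borrow two general ideas. Encoding Diophantine equations in products of commuting matrices is known for probabilistic automata; see Bell [9]. Forcing all solutions of a finitely described problem to be non-computable is known for games [10] and tilings [11].

The present results differ from this literature in three ways.

1. The source is an uncontrolled scalar walk with i.i.d. steps, so there are no transition matrices to design.
2. The distortion is squared error, the price is constant and the channel is perfect.
3. The scheme whose optimality cannot be decided is the standard one.

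## III. Universality of the Two-Player Optimal Stopping Problem

### A. Definitions and Preliminary Results

**Definition III.1.** A *counter problem* consists of a finite non-empty set $V\subset\mathbb Z^q$ of moves and an integer polynomial $Q$ in $q$ variables with $Q(0)=0$. A *word* is a sequence $a=(a_j)$ of moves. For $0<\rho<1$, its cost over horizon $N$ is

$$C_N(a)=\sum_{j=1}^N\rho^jQ(y_j),\qquad y_j=a_1+\dots+a_j .$$

We use two classical facts.

**(F1)** For every recursively enumerable set $A\subset\mathbb Z^r$, there is an integer polynomial $P$ such that $t\in A$ if and only if $P(t,w)=0$ for some vector $w$ of non-negative integers. With a different $P$, the same holds for integer $w$. This is the Davis–Putnam–Robinson–Matiyasevich theorem [12].

**(F2)** There is an infinite decidable subtree of the rooted binary tree that has no computable infinite branch [13].

For a positive integer $K$, put $n=2K+1$ and $\mathcal R=\mathbb Q[z]/(z^n)$. For $b=\sum_{s=0}^{2K}b_sz^s\in\mathcal R$, define

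$$\|b\|=\sum_s|b_s|,\qquad \langle b\rangle_r=\sum_s b_s(s-K)^r\quad(r=0,1,2).$$

We regard $b$ as a signed measure on a window of $n$ points, with moments $\langle b\rangle_r$ about the center. Multiplication by $z$ shifts the measure to the right and discards what leaves the window. The counting measure is $u=1+z+\dots+z^{2K}=(1-z)^{-1}$.

### B. The Embedding Theorem

**Theorem III.2.** From a counter problem with $\deg Q\le D+1$, $D\ge1$, and a rational $\delta>0$, one can compute the following:

- a zero-mean scalar walk whose step law is supported on $\{-M,\dots,M\}$ and is within total variation distance $\delta$ of the uniform law there;
- rational numbers $c>0$ and $\alpha\in(0,1/2)$;
- distinct integers $L_a$ for $a\in V$, with $L_0=0$ if $0\in V$.

For a word $a$, put $\xi^a_j=L_{a_1}+\dots+L_{a_j}$. For every criterion $(N,\gamma)$, the following hold with $\rho=\gamma\alpha$.

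1. Every scheme $\mathcal S(\xi^a)$ is person-by-person optimal.
2. The silent path of every jointly optimal scheme equals $\xi^a$ for a word $a$ that minimizes $C_N$.
3. If $a$ minimizes each of $C_1,\dots,C_N$ (only $C_\infty$ if $N=\infty$), then $\mathcal S(\xi^a)$ is jointly optimal.

The numbers $M$ and $c$ depend only on $q,|V|,D,\delta$. For fixed $D$ and $\delta$, the construction takes polynomial time, including listing all step probabilities.

The step law will be uniform except for one spike per move, each with a small signed perturbation. The spikes force the silent estimator to select one move at each time. The perturbations record these moves in the conditional error distribution, without changing its mean or the probability of silence. Truncation by the sensing unit then makes $Q(y_j)$ appear in the error variance.

The proof uses three lemmas. The first supplies the perturbations.

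**Lemma III.3.** There is an integer $K=K(q,D)$, polynomial in $q$ for fixed $D$, with the following property. Given $V$, $Q$ and a rational $\eta>0$, there are a rational $\kappa>0$ and elements $E_y\in\mathcal R$, $y\in\mathbb Z^q$, such that:

1. $E_0=1$ and $E_{y+y'}=E_yE_{y'}$.
2. $\|E_a-1\|\le\eta$ for $a\in V$.
3. $\langle uE_y\rangle_r=\langle u\rangle_r$ for $r=0,1,2$.
4. The three moments of $z^KE_y$ are $1$, $0$ and $\kappa Q(y)$.

The elements $E_a$, $a\in V$, are computable, in polynomial time for fixed $D$.

The proof is in Appendix B. We now define the walk. Take $K$ from the lemma and set

$$c=\left(K+\tfrac12\right)^2,\qquad \eta=\frac1{128c},\qquad \zeta=\frac1{200(n+1)},$$

$$M=\left\lceil\max\left\{300(n+1)^2(c+1),\ 4n|V|^2,\ 2|V|/\delta\right\}\right\rceil .$$

Assign the values $0,2n,\dots,2n(|V|-1)$ to the $L_a$, with $L_0=0$ if $0\in V$. Regarding each $E_a$ as a polynomial of degree at most $2K$, put

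$$g(s)=1+\Big(\text{coefficient of }z^s\text{ in }\sum_{a\in V}z^{L_a}E_a\Big),\qquad |s|\le M.$$

We have $|\sum_s sg(s)|\le4n|V|^2\le M$. We can therefore make this sum zero by lowering either $g(M)$ or $g(-M)$ by at most $1$. After doing so, set

$$\alpha=\Big(\sum_sg(s)\Big)^{-1},\qquad\mu=\alpha g.$$

Then

$$0\le g\le3,\qquad \alpha\le\frac1{2M},\qquad 3\alpha(n+1)(c+1)\le\zeta.\tag{3}$$

Since $\sum_{|s|\le M}|g(s)-1|\le2|V|+1$, the total variation distance from $\mu$ to the uniform law is at most $(2|V|+1)/(2M+1)\le\delta$.

Let $\tau^a$ be the first $j$ with $|x_j-\xi_j^a|>K$. This is the first transmission time of $\mathcal S(\xi^a)$. Define $b_j\in\mathcal R$ by

$$\alpha^jb_j=\sum_{s=0}^{2K}\mathbb P\left(\tau^a>j,\ x_j-\xi^a_j=s-K\right)z^s .$$

**Lemma III.4.** For every word $a$ and every $j\ge0$,

$$\langle b_j\rangle_0=(n+1)^j,\qquad\langle b_j\rangle_1=0,\qquad\langle b_j\rangle_2=\frac{(n+1)^j-1}{n}\langle u\rangle_2+\kappa Q(y_j).$$

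Moreover, $b_j/(n+1)^j$ is within $\eta$, in norm, of a convex combination of $z^K$ and $u/n$.

*Proof.* Passing from window position $s$ at time $j-1$ to position $s'$ at time $j$ requires the step $L_{a_j}+s'-s$. Its weight under $g$ is $1$ plus the coefficient of $z^{s'-s}$ in $E_{a_j}$. Hence

$$b_0=z^K,\qquad b_j=\langle b_{j-1}\rangle_0\,u+b_{j-1}E_{a_j}.\tag{4}$$

By Lemma III.3(1),

$$b_j=z^KE_{y_j}+\sum_{i=1}^j\langle b_{i-1}\rangle_0\,uE_{y_j-y_i}.$$

Parts 3 and 4 of that lemma now give the moments by induction.

Put $b_j^\circ=z^K+((n+1)^j-1)u/n$. By (4) and $b_{j-1}\ge0$,

$$\|b_j-b_j^\circ\|\le\|b_{j-1}-b_{j-1}^\circ\|+\eta(n+1)^{j-1}.$$

Summing gives $\|b_j-b^\circ_j\|\le\eta(n+1)^j$. ∎

The third lemma compares the paths $\xi^a$ with all other paths. For an estimate $m_j$, let $t_j$ be its first position coordinate and let $\sigma_j=d^2(m_j,t_j)$. For real $x$ we have $d^2(x,m_j)=(x-t_j)^2+\sigma_j$. Call $m$ *aligned with $a$* if

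$$|t_j-\xi_j^a|\le\tfrac14\quad\text{and}\quad\sigma_j\le\tfrac1{16}\qquad\text{for all }j\le N.$$

**Lemma III.5.** Consider Problem II.3 for the walk above.

1. If $\lambda_j\le c$ for all $j$, then $\Gamma(m)\le\zeta$ for every $m$.

If in addition $\lambda_j\ge c-\zeta$ for all $j$, the following hold.

2. If $m$ is aligned with $a$, then $\tau^a$ is an optimal stopping time and

$$\Gamma(m)=\Gamma_0-\frac\kappa\gamma C_N(a)-\sum_{j=1}^N\gamma^{j-1}\big(\alpha(n+1)\big)^jd^2(m_j,\xi_j^a),\tag{5}$$

where $\rho=\gamma\alpha$ and $\Gamma_0$ depends on neither $a$ nor $m$.

3. If $m$ is aligned with no word, then $\Gamma(m)<\Gamma(m')$ for some aligned path $m'$.

The proof is in Appendix C.

*Proof of Theorem III.2.* In Proposition II.4, every $\omega$ is non-negative, so $\lambda_j\le c$. Lemma III.5(1) then bounds every $\omega$ by $\zeta$, so $\lambda_j\ge c-\zeta$. By parts 2 and 3 of that lemma, the maximizers of $\Gamma$ are exactly the paths $\xi^a$ for which $a$ minimizes $C_N$. Proposition II.4 gives statements 2 and 3.

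For statement 1, first fix the estimator of $\mathcal S(\xi^a)$. The same bounds on $\lambda_j$ hold in the fixed-estimator version of Proposition II.4. Thus $\tau^a$ is optimal at every horizon, and the transmission policy is a best response.

Next fix the transmission policy. Since $\langle b_j\rangle_1=0$, the estimate is always the conditional mean, so it too is a best response. The claims about $M$, $c$ and running time follow from the construction. ∎

### C. Undecidability of Joint Optimality

**Theorem III.6.** For every rational $\delta>0$, there are an integer $M$ and a rational price $c$ with the following property. Given a zero-mean scalar walk with steps in $\{-M,\dots,M\}$, each of these questions is undecidable:

1. With $\gamma=1$, is the threshold scheme jointly optimal for every finite $N$?
2. For any one fixed $\gamma\in(0,1)$, is it jointly optimal for $N=\infty$?

Both remain undecidable under the promise that the scheme is person-by-person optimal for every criterion, and that the step law is within total variation distance $\delta$ of uniform.

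*Proof.* Let $P(t,w)$ represent the halting set as in (F1), with non-negative witnesses. Introduce one more counter $w_0$ and set

$$Q_t(w_0,w)=w_0\left(P(t,w)^2-1\right).$$

Let $V$ consist of $0$ and the unit coordinate vectors. Apply Theorem III.2 with a degree bound independent of $t$. Then $M$ and $c$ do not depend on $t$. The threshold scheme corresponds to the zero word, whose cost is $0$.

If $t$ is not in the halting set, then $Q_t\ge0$ at every reachable point. The zero word minimizes every $C_N$, so the threshold scheme is jointly optimal for every criterion.

Otherwise, take a zero $w$ of $P(t,\cdot)$. Consider the word that reaches $(0,w)$, raises $w_0$ to $1$, and then rests. Its stage costs are $0$ until it reaches $(1,w)$, and $-1$ from then on. It beats the zero word for all sufficiently large $N$ and for $N=\infty$. By Theorem III.2(2), the threshold scheme is not jointly optimal for those horizons. ∎

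Consequently, the sufficient condition "symmetric and unimodal" cannot be replaced by an algorithmically checkable necessary and sufficient one.

**Corollary III.7.** Given a scalar walk as a table of probabilities on $\{-M,\dots,M\}$, a rational price, and a finite $N$ in unary, deciding joint optimality of the threshold scheme for $\gamma=1$ is coNP-hard. Computing a jointly optimal silent path is NP-hard.

*Proof.* Take an instance $S_1,\dots,S_r$ of Exact Cover, which is NP-complete [14]. Summing over the elements $i$ of its ground set, put

$$Q(w_0,w)=w_0\Big(\sum_i\Big(\sum_{l:\,i\in S_l}w_l-1\Big)^2-1\Big).$$

Let $V$ be as above and let $N=r+1$. A word of negative cost exists if and only if an exact cover exists. Since $\deg Q\le3$, Theorem III.2 gives a polynomial-time reduction. The increments of an optimal silent path reveal a minimizing word, which proves the second claim. ∎

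### D. Non-Existence of a Computable Jointly Optimal Solution

Theorem III.6 excludes a method that works for all models. It leaves open whether each model has an optimal estimator that some program can implement. The next theorem excludes this too.

**Theorem III.8.** There are a zero-mean scalar walk and a rational price for which the following hold.

1. One path scheme is jointly optimal for every criterion.
2. For every $\gamma\in(0,1)$, each jointly optimal scheme for $N=\infty$ has an integer-valued silent path that is not computable.
3. The same is true of each scheme that is jointly optimal for all finite $N$ with $\gamma=1$.

*Proof.* We construct a counter problem whose minimizing words trace infinite branches of the tree $\mathbb T$ in (F2).

*Step 1: Two polynomials.* Label the root $0$, and label the children of $X$ by $2X+1$ and $2X+2$. By (F1), there is a polynomial $P_1(X,X',w)$ that has an integer zero $w$ exactly when $X'$ is a child of $X$ in $\mathbb T$.

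The tree is decidable and has finitely many edges up to each depth. By searching, we can therefore compute a non-decreasing integer function $\Lambda(s)\ge1$ with this property: for each edge ending at depth at most $s$, its two labels and the entries of some witness $w$ have absolute value at most $\Lambda(s)$.

Put $T(s)=2\sum_{i=1}^s\Lambda(i)$. By (F1), there is a polynomial $P_2(s,r,w')$ that has an integer zero $w'$ exactly when $s\ge0$ and $r=T(s)$.

*Step 2: A machine.* The registers $s,r,X_0,X_1,w,w'$ all start at zero. In a step that begins with $s\equiv i\pmod2$, where $i\in\{0,1\}$, the machine does the following:

- It leaves $X_i$ unchanged.
- It adds an arbitrary element of $\{-1,0,1\}$ to each of $r$, $X_{1-i}$ and the entries of $w,w'$.
- It may make a *claim*, which increases $s$ by one.

A claim is *valid* if, after the step,

$$Z:=P_1(X_i,X_{1-i},w)^2+P_2(s,r,w')^2=0.$$

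A run is *legal* if all its claims are valid. The claimed node $X_{1-i}$ stays frozen through the next claim. Hence the nodes claimed in a legal run form a branch descending from the root.

*Step 3: The counter problem.* The machine has eight modes, which record the parity of $s$, the parity of time, and whether the last step was a claim. Adjoin a vector $e\in\mathbb Z^8$ of counters, initially the indicator of the starting mode. A step from mode $\iota$ to mode $\iota'$ subtracts $1$ from $e_\iota$ and adds $1$ to $e_{\iota'}$.

Let $V$ be the finite set of increments of all the counters in all possible steps. Every step changes the mode. Thus, if $e$ is the indicator of $\iota$, a move keeps $e$ an indicator exactly when it is a step out of $\iota$. Define

$$Q=2(|e|^2-1)+\sum_{\iota\text{ following a claim}}e_\iota^2\,(2Z_\iota-1),$$

where $Z_\iota$ is $Z$ with the index $i$ determined by $\iota$. Translate the origin to the initial configuration, so that $Q(0)=0$.

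The entries of $e$ are integers summing to $1$. If $e$ is not an indicator, then $|e|^2\ge3$ and $Q\ge|e|^2-2\ge1$. Along a run of the machine, $Q=-1$ after a valid claim, $Q\ge1$ after an invalid claim, and $Q=0$ otherwise. In particular, $Q\ge-1$ at every reachable point.

*Step 4: The minimizing words.* Let $\rho<1/2$. If a word first ceases to be a legal run at time $j$, its cost from then on is at least

$$\rho^j\Big(1-\frac{\rho}{1-\rho}\Big)>0.$$

Continuing without claims would cost $0$, so minimizers are legal.

Since $\rho/(1-\rho)<1$, the minimizers at any horizon are exactly the legal runs whose zero-one sequence of claims is lexicographically largest. An infinite minimizer exists, because the legal runs form a compact subset of $V^{\mathbb N}$ on which $C_\infty$ is continuous.

Every finite legal run has an infinite legal extension. Therefore an infinite word minimizes $C_\infty$ if and only if it minimizes every finite $C_N$. This property does not depend on $\rho<1/2$.

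*Step 5: A minimizer claims infinitely often.* Suppose a legal run claims only at times $j_1<\dots<j_S$, and put $j_0=0$. Since $r=T(s)$ at time $j_s$,

$$j_s-j_{s-1}\ge2\Lambda(s).$$

Fix an infinite branch of $\mathbb T$, which exists by König's lemma. Up to time $j_S$, keep the evolution of $s,r,w'$. Between times $j_{s-1}$ and $j_s$, steer the free node register to the depth-$s$ node of this branch, and steer $w$ to a witness bounded by $\Lambda(s)$. Each coordinate must travel at most $2\Lambda(s)$, so there is enough time.

The new run makes valid claims at the same times. Because its branch continues, it can then make one more valid claim. The original run was therefore not a minimizer.

*Step 6: Conclusion.* Apply Theorem III.2 to $(V,Q)$. Step 4 gives statement 1. In statements 2 and 3, the silent path is $\xi^a$ for an infinite minimizing word $a$. Its increments determine $a$, and by Step 5 the word $a$ computes an infinite branch of $\mathbb T$. By (F2), the path is not computable. ∎

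**Remark III.9 (Scope).** For a scalar walk with rational price, $\gamma=1$ and any given finite $N$, an optimum can be found by enumerating deterministic transmission policies. An unbounded horizon is therefore essential in Theorems III.6 and III.8. Our walks have very large step ranges and transmit with probability close to one. We do not settle the cases of symmetric step laws, step laws with densities, or rare transmissions.

## IV. Application to Animal Movement Models

In [1], a buffalo's track is modeled with Weibull speeds and wrapped Cauchy turns. We show that the phenomena above occur arbitrarily close to this model.

Let $\nu$ be any law of $(v,\phi)$ under which $\phi\in(-\pi,\pi]$ has a bounded density. Fix a rational $\delta\in(0,1)$ and put $\chi=\delta/2$. Choose $\phi_0>0$ with $\nu(|\phi|<\phi_0)\le\chi$, and let $\nu'$ be $\nu$ conditioned on $|\phi|\ge\phi_0$.

Given the data of Theorem III.2 and $h>0$, define

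$$\nu_h=(1-\chi)\,\nu'+\chi\cdot\operatorname{Law}\big(h(s+M),\,0\big),\qquad s\sim\mu.$$

This law is within total variation distance $\delta$ of $\nu$.

**Theorem IV.1.** Fix $\nu$ and $\delta$ as above. From any counter problem, one can compute a rational $h>0$ such that statements 1–3 of Theorem III.2 hold for the SPP with step law $\nu_h$ and price $h^2c$. In those statements, $\xi_j^a$ is replaced by $h(\xi_j^a+jM)$, and $\rho=\gamma\chi\alpha$.

Consequently, within this family of models and prices:

1. It is undecidable whether the constant-speed scheme $\mathcal S((hMj)_{j\ge1})$ is jointly optimal for all finite horizons with $\gamma=1$.
2. For one model, every discounted infinite-horizon problem has a jointly optimal scheme, but none with a computable silent path.

The proof is in Appendix D. The price $h^2c$ is small and is chosen by the construction, so the theorem makes no claim about the particular numerical experiment in [1].

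## Appendix

### A. Proof of Proposition II.4

Consider a scheme with silent path $m$ and first transmission time $\tau$. Conditional on the history through $\tau\le N$, its continuation is, up to a rigid motion, a scheme for $N-\tau$ steps. Its total saving is therefore at most

$$\mathbb E\Big[\sum_{j\le N}\gamma^{j-1}\mathbf 1_{\{\tau>j\}}\big(c-d^2(x_j,m_j)\big)+\gamma^\tau W_{N-\tau}\Big],\tag{6}$$

where the last term is zero if no transmission occurs. For every $(m,\tau)$, this bound is approached by setting $\hat x_\tau=x_\tau$ and continuing nearly optimally. It is attained if the continuation is optimal.

By telescoping,

$$\gamma^\tau W_{N-\tau}=\gamma W_{N-1}-\sum_{j\le N}\gamma^j\mathbf 1_{\{\tau>j\}}\omega_{N-j}.$$

Thus (6) equals $\gamma W_{N-1}+\Gamma(m,\tau)$. This proves part 1, with non-negativity following from the choice $\tau=1$.

For finite $N$, part 2 follows by induction on the horizon. For $N=\infty$, let $\Delta$ be $W_\infty$ minus the saving of $\mathcal S(\xi)$. It is finite because every stage of that scheme costs at most $c$. The scheme restarts itself at $\tau$, so $\Delta=\mathbb E[\gamma^\tau]\Delta$, and hence $\Delta=0$.

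The estimator of $\mathcal S(\xi)$ restarts at every transmission. The same argument therefore applies when it is held fixed. ∎

### B. Proof of Lemma III.3

*Step 1: Shifts that identify monomials.* Put $H=2Dq^D+1$, $B=H^D$, and

$$s_i=B+\sum_{r=1}^Di^rH^{r-1}\in[B,2B),\qquad i=1,\dots,q.$$

For multi-indices $\beta,\beta'$ with $|\beta|\le D$, we claim that

$$s\cdot\beta'=s\cdot\beta\quad\Longrightarrow\quad\beta'=\beta.\tag{7}$$

Indeed, $s\cdot\beta<2DB$ forces $|\beta'|<2D$. There are then no carries in the lowest $D$ base-$H$ digits of either sum. It follows that $|\beta'|=|\beta|$ and $\sum_i\beta'_ii^r=\sum_i\beta_ii^r$ for $1\le r\le D$. By Newton's identities, a multiset of at most $D$ numbers is determined by its size and these power sums. This proves (7).

*Step 2: The construction.* Set $\ell=250D$ and $K=(18DB+1)\ell$. For $1\le i\le q$ and $|\beta|\le D$, define

$$A_i=z^{3\ell s_i}(1-z^5)^4,\qquad Y_\beta=z^{K-2-3\ell\,s\cdot\beta}(1-z)^2(1-z^5)^4.$$

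Since $Q(0)=0$, we can write

$$Q(y)=\sum_i\sum_{|\beta|\le D}Q_{i\beta}\,y_i\frac{y^\beta}{\beta!}$$

with integers $Q_{i\beta}$. For rational $\varepsilon\in(0,1]$, put

$$G_i=\varepsilon A_i+\sum_{|\beta|\le D}\varepsilon^{D+1-|\beta|}Q_{i\beta}Y_\beta,\qquad E_y=\exp\Big(\sum_iy_iG_i\Big).$$

The $G_i$ are commuting nilpotent elements of $\mathcal R$. Thus the exponential is a finite rational sum, and property 1 holds.

The norm is submultiplicative, and $\|G_i\|\le\varepsilon(16+64\sum_\beta|Q_{i\beta}|)$. Since

$$\|E_a-1\|\le\exp\Big(\sum_i|a_i|\,\|G_i\|\Big)-1,$$

property 2 holds for an $\varepsilon$ of polynomial bit length.

*Step 3: Products of the factors.* Let $P$ be a non-empty product of factors $A_i$ and $Y_\beta$ that is non-zero in $\mathcal R$. Write it, before truncation, as $z^eP_0$ with $P_0(0)=1$. Then $e\le2K$. Let $t$ be the number of $Y$-factors.

Each factor contributes at least $3\ell B$ to $e$, and each $Y$-factor contributes more than $2K/3$. There are therefore at most $12D$ factors, and $t\le2$. Consequently,

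$$\deg P_0\le240D+4\le\ell,\qquad(1-z)^4\mid P_0,$$

$$P_0\equiv(1-z)^{2t}\pmod{z^5},\qquad e\equiv t(\ell-2)\pmod{3\ell}.$$

We will use the fact that a polynomial of degree at most $2K$ that is divisible by $(1-z)^3$ has all three moments zero.

*Step 4: Property 3.* For $t=0,1,2$, the number $2K-e$ is congruent modulo $3\ell$ to $2\ell$, $\ell+2$ and $4$, respectively. There are two cases.

- If $2K-e\ge\ell$, then $uP=z^eP_0/(1-z)$, with no truncation.
- Otherwise $t=2$ and $e=2K-4$. Then $uP=z^{2K-4}(1-z)^3$.

In both cases the moments of $uP$ vanish. Expanding $E_y$ proves property 3.

*Step 5: Property 4.* If $e>K$, then $z^KP=0$; this covers $t=2$. For $t=0,1$, the number $K-e$ is congruent modulo $3\ell$ to $\ell$ and $2$, respectively. If $K-e\ge\ell$, then $z^KP$ is not truncated and its moments vanish.

The only remaining case is $t=1$ and $e=K-2$. By (7), this occurs exactly when $P=Y_\beta\prod_iA_i^{\beta_i}$ for some $\beta$. Then

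$$z^KP=z^{2K-2}(1-z)^2,$$

whose moments are $0,0,2$. The coefficient of this product in the formal expansion of $E_y$ is

$$\Big(\sum_iy_i\varepsilon^{D+1-|\beta|}Q_{i\beta}\Big)\frac{\varepsilon^{|\beta|}y^\beta}{\beta!}.$$

These coefficients sum over $\beta$ to $\varepsilon^{D+1}Q(y)$. The constant term of $E_y$ contributes $z^K$, with moments $1,0,0$. Property 4 follows with $\kappa=2\varepsilon^{D+1}$.

Finally, the exponential series has at most $12D+1$ non-zero terms, which gives the running time. ∎

### C. Proof of Lemma III.5

*Part 1.* For fixed $m$, the optimal stopping recursion is

$$U_j(x)=\Big[\lambda_j-d^2(x,m_j)+\gamma\,\mathbb E\big(U_{j+1}(x_{j+1})\mid x_j=x\big)\Big]_+,\tag{8}$$

with $U_{N+1}=0$ and $\Gamma(m)=\mathbb EU_1(x_1)$. For $N=\infty$, take increasing limits of the finite-horizon functions. This is valid because the rewards are bounded above and discounted.

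Suppose the conditional expectation in (8) is at most $\zeta$ everywhere. Then $U_j\le c+1$, and $U_j(x)=0$ when $d(x,m_j)\ge K+1$. Thus $U_j$ is non-zero at no more than $n+1$ integers. By (3),

$$\mathbb E\big(U_j(x_j)\mid x_{j-1}=x\big)\le3\alpha(n+1)(c+1)\le\zeta.\tag{9}$$

Backward induction proves (9) for all $j$, and hence part 1.

*Part 2.* Suppose $m$ is aligned with $a$ through time $i$. Let $j\le i$ and let $x$ be an integer. If $|x-\xi^a_j|\le K$, the expression inside the brackets in (8) is at least

$$c-\zeta-\left(K+\tfrac14\right)^2-\tfrac1{16}>0.$$

Otherwise it is at most $c+\zeta-(K+\frac34)^2<0$. Whatever the later estimates are, unrolling (8) therefore gives

$$\Gamma(m)=\sum_{j\le i}\gamma^{j-1}\mathbb E\big[\mathbf 1_{\{\tau^a>j\}}(\lambda_j-d^2(x_j,m_j))\big]+\gamma^i\,\mathbb E\big[\mathbf 1_{\{\tau^a>i\}}U_{i+1}(x_{i+1})\big].\tag{10}$$

For an aligned path, let $i\to N$. The last term vanishes, so $\tau^a$ is optimal. By Lemma III.4, the $j$-th expectation in the sum equals

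$$\alpha^j\Big[(n+1)^j\big(\lambda_j-d^2(m_j,\xi^a_j)\big)-\langle b_j\rangle_2\Big].$$

Substituting the value of $\langle b_j\rangle_2$ gives (5).

*Part 3.* An aligned initial segment of a path determines its moves uniquely. A path aligned with no word therefore has a largest $i<N$, possibly $0$, through which it is aligned with some word $a$.

Let $\pi$ be the law of $x_i-\xi_i^a$ given $\tau^a>i$, and define

$$\Phi(t,\sigma)=\sum_{x\in\mathbb Z}(\pi*g)(x)\,\big[c-\sigma-(x-t)^2\big]_+ .$$

The last term of (10) is

$$\gamma^i\alpha^{i+1}(n+1)^i\sum_x(\pi*g)(x)\,U_{i+1}(\xi_i^a+x).\tag{11}$$

By (8) and (9), $U_{i+1}$ differs from $[c-d^2(\cdot,m_{i+1})]_+$ by at most $\zeta$, and only at $n+1$ or fewer integers. Also $\pi*g\le3$. Hence the sum in (11) is within $3(n+1)\zeta=3/200$ of $\Phi(t,\sigma)$, where $t=t_{i+1}-\xi^a_i$ and $\sigma=\sigma_{i+1}$. This estimate holds for every continuation of $m_1,\dots,m_i$.

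It suffices to find $a'\in V$ with

$$\Phi(L_{a'},0)\ge\Phi(t,\sigma)+\tfrac1{32}.\tag{12}$$

Indeed, we may then keep $m_1,\dots,m_i$, replace $m_{i+1}$ by $\xi_i^a+L_{a'}$, and continue in any aligned way. Since $1/32>6/200$, this strictly increases (10).

*Case A: $|t-L_{a'}|\le1/4$ for some $a'$.* Maximality of $i$ gives $\sigma>1/16$. On the window $L_{a'}+\{-K,\dots,K\}$, the measure $\pi*g$ has mass $n+1$ and mean $L_{a'}$, by Lemma III.4. Hence

$$\Phi(t,\sigma)\le\Phi\left(t,\tfrac1{16}\right)=\Phi(L_{a'},0)-(n+1)\left((t-L_{a'})^2+\tfrac1{16}\right),$$

which gives (12).

*Case B: $|t-L_{a'}|>1/4$ for every $a'$.* Put $f(x)=[c-x^2]_+$ and $F=\sum_{|x|\le K}f(x)$. For every real $r$,

$$\sum_{x\in\mathbb Z}f(x-r)=F-n\operatorname{dist}(r,\mathbb Z)^2.\tag{13}$$

By Lemma III.4, $\pi$ is within $\eta$ in $\ell^1$ of a mixture $\pi^\circ$ of the point mass at $0$ and the uniform law on $\{-K,\dots,K\}$. Let $\Psi(r)=\sum_x\pi^\circ(x)f(x-r)$. We claim that

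$$\Psi(r)\le\Psi(0)-\tfrac1{16}\qquad\text{for }|r|\ge\tfrac14.\tag{14}$$

This is immediate for the point mass. For the uniform law, it follows from (13) when $\operatorname{dist}(r,\mathbb Z)\ge1/4$. Otherwise the integer $r_0$ nearest to $r$ is non-zero. The point $r_0+K\operatorname{sgn}r_0$ then lies outside $\{-K,\dots,K\}$. It contributes at least $c-(K+\frac14)^2\ge n/16$ to (13), so (14) holds in this case too.

Now split $g$ into its flat part, the unit spikes at the points $L_{a'}$, and the perturbations $z^{L_{a'}}(E_{a'}-1)$. Their contributions to $\Phi(r,0)$ satisfy the following bounds.

- The flat part contributes at most $F$, by (13). It contributes exactly $F$ when $r=L_{a'}$.
- The spikes are $2n$ apart, so only a nearest one, say $L_{a'}$, can contribute. Its contribution is within $\eta c$ of $\Psi(r-L_{a'})$.
- For each point in the support of $\pi$, at most one perturbation meets the support of the translated $f$. The perturbations therefore contribute at most $\eta c$ in absolute value.

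For every $a'\in V$, we obtain

$$\Phi(L_{a'},0)\ge F+\Psi(0)-2\eta c,$$

$$\Phi(t,\sigma)\le\Phi(t,0)\le F+\Psi(0)-\tfrac1{16}+2\eta c.$$

Since $4\eta c=1/32$, this proves (12). ∎

### D. Proof of Theorem IV.1

Call a step drawn from $\nu'$ a *turn*. Choose a rational $h>0$ small enough that:

(a) From any state, a turn ends within distance $h(K+1)$ of any given estimate with probability at most $\min\{(1-\chi)\zeta,\ \chi\alpha/1000\}/(c+1)$.

(b) $\sqrt2\,|e^{i\phi_0}-1|\ge h(K+2)$.

The event in (a) confines $\phi$ to an arc of length $O(hK)$. Since its density has a fixed bound, a suitable $h$ can be computed.

Divide $d$ by $h$, and subtract the known drift $(hMj,0)$ from positions and estimates at time $j$. The price becomes $c$. Until its first turn, the particle follows the walk of Section III, with step probabilities $\chi\alpha g$. We check the three parts of Appendix C.

*Part 1.* From any state, the straight steps end at collinear points with unit spacing. They contribute at most $\chi\zeta$ to the expectation in (9). By (a), turns contribute at most $(1-\chi)\zeta$. Thus (9) holds at every state.

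*Part 2.* By (b), a turn from heading $0$ ends at distance greater than $K+1$ from every aligned estimate. Both the optimal stopping rule and the path scheme transmit at such a state. Hence (10), Lemma III.4 and (5) hold with $\chi\alpha$ in place of $\alpha$.

*Part 3.* Formula (11) holds with the same replacement, except that turns add a term to its sum. By (a), this term lies in $[0,1/1000]$. The improvement remains strict because

$$\frac1{32}>\frac6{200}+\frac1{1000}.$$

The proof of Theorem III.2 now applies unchanged. The two consequences follow by using the counter problems of Theorems III.6 and III.8. ∎
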